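\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\un}{\underline n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Selection of inhibitory synaptic weights in a LIF network:\\ the full model and the convergence of slow learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perthame, Salort and Wainrib introduced a leaky integrate-and-fire (LIF) network whose synaptic weights follow a Hebbian rule. It has infinitely many equilibria. For inhibitory weights and a nondecreasing input, they showed that a small noise selects one equilibrium in the stationary version of a reduced equation, derived formally for slow learning.

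We strengthen this selection principle, for inhibitory weights and bounded Lipschitz inputs. In the full model, with any learning speed and no monotonicity, finite-energy steady states exist and approach equilibria with a triangular output as the noise vanishes. In the reduced model, for inputs that are nondecreasing or have a small negative slope, every bounded initial distribution with finite mean converges exponentially to a unique steady state. The coupling strength is arbitrary and the rate is uniform down to zero noise. For general inputs, the reduced model can have arbitrarily many small noise limits.
\end{abstract}

\section{Introduction}

The noisy LIF equation describes the membrane potentials of a large population of neurons coupled through their firing rate \cite{BH,CCP,CR}. For a homogeneous network with fixed connections, relaxation to equilibrium was first obtained at weak coupling \cite{CPSS}, and recently for any inhibitory strength \cite{Bh,RF}. Much less is known when the connections evolve.

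Perthame, Salort and Wainrib \cite{PSW} structured the population by a synaptic weight $w$, which is transported by a Hebbian rule while an input $I(w)$ is presented. They constructed infinitely many equilibria \cite[Theorem 6.1]{PSW}, whereas their simulations end on one particular state, whose output is a triangle. To explain this, they added a noise $\nu$ on inhibitory weights and let the learning speed $\e$ tend formally to $0$. For $I'\ge0$, they proved that the steady state of the resulting reduced equation tends to the triangular state as $\nu\to0$ \cite[Theorem 7.1]{PSW}. This is the theorem we improve. The later studies of the model that we know are numerical \cite{HHZ,ZWZ}; see also \cite[Section 1.11.5]{CR}. Three questions remain.
\begin{enumerate}
\item Does noise select the triangle in the full model, and for inputs which are not monotone, like those simulated in \cite{PSW}?
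\item Does learning actually reach the selected state, in a time which stays bounded as $\nu\to0$?
\item Is the selected state always unique?
\end{enumerate}

The models are recalled in Section~\ref{sec:models}. Weights are inhibitory and inputs are bounded and Lipschitz throughout. Section~\ref{sec:selection} answers the first question positively for finite-energy steady states, with an error $O(\nu|\log\nu|+\sqrt{\e\nu})$, and Section~\ref{sec:existence} shows that such states exist. Section~\ref{sec:dynamics} answers the second question positively for the reduced model when $I'\ge-\kappa$, with an explicit $\kappa>0$. There the distance to the triangular state is $O(e^{-\gamma t}+\nu|\log\nu|)$, and the order in $\nu$ is optimal. Section~\ref{sec:multiple} answers the third question negatively for the reduced model.

Several tools come from earlier work. The relative entropy with a reset term is that of \cite{CCP}. With a constant coefficient, the reduced equation is the Burgers equation in similarity variables, whose steady states are diffusive N-waves \cite{KT}. Our barriers are a form of the contraction in the $\infty$-Wasserstein distance known for conservation laws \cite{CDL}. Enclosing a feedback loop between two monotone systems is the method of Gouz\'e \cite{Go} and of Angeli and Sontag \cite{AS}. The point specific to this model is a cancellation, due to the product form of the Hebbian rule, which makes the loop contract at every coupling strength (Lemma~\ref{lem:gain}).

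\section{Mathematical models with learning and noise}\label{sec:models}

\subsection{The full and the reduced model}

We write $x=-w\ge0$ and denote the total activity by $n$. As in \cite[Section 7]{PSW}, the learning strength is $K=-1$. We fix $a>0$, $V_R<V_F$, and assume
\begin{equation}\label{as}
\sigma\in C^1([0,\infty)),\quad \sigma'\ge0,\quad \sigma>0\text{ on }(0,\infty),\qquad I\text{ Lipschitz},\quad |I|\le B.
\end{equation}
Theorem 7.1 of \cite{PSW} concerns $\sigma(n)=n$. Put $\mu_n(x)=I(-x)-x\sigma(n)$ and $\Omega=(-\infty,V_F)\times(0,\infty)$. The \emph{full model} for the probability density $p(v,x,t)$ is
\begin{equation}\label{full}
\begin{gathered}
\e p_t+\p_v[(\mu_n-v)p]-ap_{vv}+\e\p_x[(nN-x)p-\nu p_x]=N\,\delta(v-V_R),\\
p|_{v=V_F}=0,\qquad N=-ap_v|_{v=V_F},\qquad n=\int_0^\infty N\,dx,
\end{gathered}
\end{equation}
with no flux at $x=0$. The weight distribution is $H=\int p\,dv$, and $N$ is the output.

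Under a constant current $\mu$, the stationary law $Q_\mu$ of the potential and its firing rate $\phi(\mu)$ are
\[
Q_\mu(v)=\frac{\phi(\mu)}a\int_{\max(v,V_R)}^{V_F}e^{\frac{(v'-v)(v'+v-2\mu)}{2a}}dv',\qquad
\frac1{\phi(\mu)}=\int_{V_R}^{V_F}\!\!\int_0^\infty e^{(v'-\mu)s-as^2/2}\,ds\,dv' .
\]
They satisfy $(\mu-v)Q_\mu-a\p_vQ_\mu=\phi(\mu)\one_{v>V_R}$. The function $\phi$ is a smooth increasing bijection from $\R$ onto $(0,\infty)$. The moments in $s$ of the last Gaussian integral give
\begin{equation}\label{phi}
|\phi^{(j)}|\le C(1+|\mu|)^j\phi\quad(j=1,2),\qquad |\p_\mu\log Q_\mu|\le C(1+|v|+|\mu|).
\end{equation}
Restricting it to $1<s<2$ gives $\phi(\mu)\le Ce^\mu$ for $\mu\le0$. We set
\[
f_n=\phi(\mu_n),\qquad g_n=nf_n .
\]
Then $f_n$ is nonincreasing in $n$ and, for $n$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{fn}
ce^{-Cx^2}\le f_n\le Ce^{-cx},\qquad |\p_xf_n|+|\p_nf_n|+|\p_x\p_nf_n|\le C(1+x)^3f_n .
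\end{equation}
The \emph{reduced model} of \cite{PSW}, which we also call the case $\e=0$, consists of $p=HQ_{\mu_n}$, $N=f_nH$ and
\begin{equation}\label{red}
H_t+\p_x[(g_{n(t)}H-x)H]=\nu H_{xx},\qquad n(t)=\int_0^\infty f_{n(t)}H\,dx,
\end{equation}
again with no flux at $x=0$.

\subsection{Steady states}

Let $\nu>0$. In both models the total flux in $x$ vanishes at a steady state, so $H$ is a positive probability density with
\begin{equation}\label{ode}
\nu H'=(nN-x)H .
\end{equation}
If $p=Hq$, then $(nN-x)p-\nu p_x=-\nu Hq_x$. For $\e>0$, a \emph{(finite-energy) steady state} is therefore defined by $0\le N\in L^1$, $n=\int N$, the density $H$ given by \eqref{ode}, and $0\le q\in H^1_{\rm loc}(\overline\Omega)$ such that
\begin{equation}\label{class}
q|_{v=V_F}=0,\qquad \int q\,dv=1,\qquad \iint H(q_v^2+q_x^2+v^2q)+\int\frac{N^2}H<\infty,
\end{equation}
and, for all compactly supported $\varphi\in H^1_{\rm loc}(\overline\Omega)$,
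\begin{equation}\label{weak}
\mathcal B(q,\varphi):=\iint H\big[(aq_v-(\mu_n-v)q)\varphi_v+\e\nu q_x\varphi_x\big]=\int N\,[\varphi(V_R,x)-\varphi(V_F,x)]\,dx .
\end{equation}

\subsection{Triangular states}

For $n>0$ define
\[
N^n=\frac xn\one_{x<\sqrt2n},\qquad H^n=\frac{N^n}{f_n},\qquad \M(n)=\int H^n=n\int_0^{\sqrt2}\frac{y\,dy}{f_n(ny)} .
\]
We have $\int N^n=n$ and $(nN^n-x)H^n=0$. Hence $H^nQ_{\mu_n}$ is an equilibrium for $\nu=0$ whenever $\M(n)=1$. We call it a \emph{triangular state}; these are the states of \cite[Proposition 6.2]{PSW}. At least one exists, since $\M(0+)=0$ and $\M(n)\ge n/\phi(B)$.

Fix an arbitrary upper bound $\nu_0\ge1$ for the noise, and put
\begin{gather*}
\bar n=\phi(B),\qquad \bar g=\bar n^2,\qquad R=2+2\bar g+\nu_0,\qquad R_1=R+\log(1+4/\bar g),\\
\un=\tfrac12\phi\big(-B-(R_1+1)\sigma(\bar n)\big),\qquad \kappa=\sigma(\un)>0 .
\end{gather*}
Some of our statements use the condition
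\begin{equation}\label{mono}
I'\ge-\kappa\quad\text{a.e.}
\end{equation}
It makes $f_n$ nonincreasing in $x$ for $n\ge\un$, so that
\begin{equation}\label{Mmono}
\M(n)/n\ \text{ is nondecreasing on }[\un,\infty).
\end{equation}
A root of $\M=1$ satisfies $n=\int f_nH^n\le\bar n$. Thus $H^n$ is supported in $[0,R]$, and the same identity gives $n\ge2\un$. Under \eqref{mono} there is consequently a single root $n_*$, and we write $H_*=H^{n_*}$, $N_*=N^{n_*}$.

Unless stated otherwise, constants depend only on the data $a,V_R,V_F,\sigma,I,B,\nu_0$.

\section{Selection by noise at any learning speed}\label{sec:selection}

Our first result needs no separation of time scales, and its first part needs no monotonicity.

\begin{theorem}[Selection of triangular states]\label{th:sel}
Assume \eqref{as}. There are $C,\eta_0>0$ such that the following holds whenever $\e\ge0$, $0<\nu\le\frac12$ and
\[
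\eta:=\nu|\log\nu|+\sqrt{\e\nu}\le\eta_0 .
\]
(i) Every steady state satisfies $1/C\le n\le C$ and
\[
|\M(n)-1|+\|N-N^n\|_1+\|p-H^nQ_{\mu_n}\|_1\le C\eta .
\]
(ii) If \eqref{mono} holds, then $|n-n_*|+\|N-N_*\|_1+\|p-H_*Q_{\mu_{n_*}}\|_1\le C\eta$.
\end{theorem}

In particular, for any fixed $\e$, every sequence of steady states with $\nu\to0$ has a subsequence which converges in $L^1$ to a triangular state. We study the variables $x$ and $v$ in turn, and then conclude.

\subsection{The equation for the weights}

\begin{lemma}\label{lem:ode}
Let $H>0$ be a probability density with $\nu H'=(m-x)H$, where $m\ge0$ and $\int m\le A$. With $X=\sqrt{2A+3}$,
\begin{equation}\label{tail}
H(x)\le e^{-(1+x-X)/\nu}\qquad(x\ge X).
\end{equation}
Let $g>0$ be bounded and Lipschitz, and define $L$ by $\int_0^Lx/g=1$. If $\nu(X+1)<1$, then
\[
\Big\|H-\frac xg\one_{x<L}\Big\|_1+\|m-x\one_{x<L}\|_1\le C\big(\nu|\log\nu|+\|m-gH\|_1\big),
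\]
where $C$ depends only on $A$, $\|g\|_\infty$ and $\|\log g\|_{W^{1,\infty}(0,X)}$.
\end{lemma}

\begin{proof}
Choose $x_0\in[0,1]$ with $H(x_0)\le1$. Integrating from $x_0$ gives $\nu\log H(x)\le A+\frac12-\frac{x^2}2$ for $x\ge1$, and \eqref{tail} follows. In particular $H<\nu$ on $[X,\infty)$ and $\int_X^\infty H\le\nu$. As $H$ has mass one, there is a last point $y\le X$ where $H(y)=\nu$, and $\int_y^\infty H\le(X+1)\nu$.

The function $z=\log(gH/(x+\nu))$ satisfies
\[
\nu z'=(gH-x-\nu)+(m-gH)+\nu\Big(1+\frac{g'}g-\frac1{x+\nu}\Big),
\]
and the first term on the right has the sign of $z$. Put $\eta'=\nu|\log\nu|+\|m-gH\|_1$. Multiplying by $\operatorname{sign}z$ and integrating, we find
\[
\int_0^y|gH-x-\nu|\le\nu|z(y)|+\|m-gH\|_1+C\nu+\nu\log(1+X/\nu)\le C\eta' .
\]
Therefore $\|H-(x/g)\one_{x<y}\|_1\le C\eta'$. Comparing masses gives $|\int_y^Lx/g|\le C\eta'$, so $y$ can be replaced by $L$. Multiplication by $g$ gives the estimate on $m$.
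\end{proof}

\subsection{The potential is close to its equilibrium}

\begin{lemma}\label{lem:entropy}
Let $0<\nu\le\frac12$ and $0<\e\nu\le1$. Every steady state of the full model satisfies $n\le C$ and
\[
\|N-f_nH\|_1+\|p-HQ_{\mu_n}\|_1\le C(\nu+\sqrt{\e\nu}).
\]
\end{lemma}

\begin{proof}
We drop the index $n$ and write $Q=Q_{\mu(x)}(v)$ and $u=q/Q$.

\emph{Step 1: regularity at the threshold.} For $v>V_R$, equation \eqref{weak} reads
\[
-(aHq_v)_v-(\e\nu Hq_x)_x=-H((\mu-v)q)_v\in L^2_{\rm loc},
\]
with the natural boundary condition at $x=0$. The coefficients on the left do not depend on $v$. Odd reflection across $v=V_F$ and difference quotients in $v$ give
\begin{equation}\label{reg}
q_v\in H^1_{\rm loc}\big((V_R,V_F]\times[0,\infty)\big).
\end{equation}
Test functions concentrating at $V_F$ then give $N=-aHq_v|_{v=V_F}$. By \eqref{reg} and Minkowski's inequality,
\[
\frac{q(v,x)}{V_F-v}=-\int_0^1q_v\big(V_F-s(V_F-v),x\big)\,ds
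\]
is locally in $H^1$ up to the threshold. Moreover $Q/(V_F-v)$ is positive and locally Lipschitz, with value $f/a$ at $V_F$. Hence $u\in H^1_{\rm loc}(\overline\Omega)$. We denote its traces at $V_R$ and $V_F$ by $u_R$ and $u_F$, so that $N=fHu_F$.

\emph{Step 2: moments.} For a smooth compactly supported $\varphi(v)$, removing a cutoff in $x$ from \eqref{weak} gives
\[
\iint p\,[a\varphi''+(\mu-v)\varphi']=n\,[\varphi(V_F)-\varphi(V_R)] .
\]
Since $p$ has finite second moments, this extends to $e^v$ and to quadratic polynomials. The choice $e^v$ gives
\[
n(e^{V_F}-e^{V_R})\le\sup_{v\le V_F}(a+B-v)e^v .
\]
So $n\le C$, and \eqref{tail} holds for $m=nN$ with a fixed $X$. With $V_m=(V_R+V_F)/2$, the choice $(v-V_m)^2$ gives $\iint p(v-\mu)(v-V_m)=a$, whence
\begin{equation}\label{mom}
\iint p\,(v-V_m)^2\le2a+\int H(\mu-V_m)^2 .
\end{equation}
By \eqref{phi} and \eqref{tail}, we obtain $\iint p\,(Q_x/Q)^2\le C$.

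\emph{Step 3: entropy.} Let $\psi(s)$ equal $\log s$ on $[1/j,j]$ and be continuous and constant on both sides. Let $\zeta=\zeta_1(v/l)\zeta_1(x/l)$ be a standard cutoff, with $l$ large. We test \eqref{weak} with $\zeta\psi(u)$. Since $aq_v-(\mu-v)q=aQu_v-fu\one_{v>V_R}$, we get
\begin{multline*}
\iint H\zeta\psi'(u)\,[aQu_v^2+\e\nu q_xu_x]+\int H\zeta_1(x/l)f\int_{u_R}^{u_F}(u_F-s)\psi'(s)\,ds\,dx\\
=-\iint H\psi(u)\big[(aq_v-(\mu-v)q)\zeta_v+\e\nu q_x\zeta_x\big].
\end{multline*}
The right side tends to $0$ as $l\to\infty$, by \eqref{class} and because $\|\nabla\zeta\|_\infty+\iint H|\nabla\zeta|^2=O(1/l)$. On the left we use
\[
\frac{q_xu_x}u\ge\frac{q_x^2}{2q}-\frac q2\Big(\frac{Q_x}Q\Big)^2,\qquad
\int_{u_R}^{u_F}\frac{u_F-s}s\,ds\ge(\sqrt{u_F}-\sqrt{u_R})^2 .
\]
Letting $l\to\infty$ and then $j\to\infty$, Fatou's lemma and Step 2 yield
\begin{equation}\label{diss}
\int H\mathcal D+\frac{\e\nu}2\iint H\frac{q_x^2}q\le C\e\nu,\qquad
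\mathcal D(x)=a\int Q\frac{u_v^2}u\,dv+f(\sqrt{u_F}-\sqrt{u_R})^2 .
\end{equation}

\emph{Step 4: conclusion.} For $x\le X+1$, the current $\mu$ stays in a fixed compact set. The formula for $Q$ then shows that $\int_{-\infty}^vQ\le CQ(v)$ for $v\le V_R$, and $\int_v^{V_F}Q\le CQ(v)$ for $v\ge V_R$. As $\int Qu\,dv=\int Q\,dv=1$,
\[
|1-u_R|\le\int Q|u-u_R|\,dv\le C\int Q|u_v|\,dv\le C\sqrt{\mathcal D}.
\]
It follows that $\int|q-Q|\,dv\le C\sqrt{\mathcal D}$ and $|u_F-1|\le C(\sqrt{\mathcal D}+\mathcal D)$. With \eqref{diss}, this proves the estimate on $\{x\le X+1\}$.

For the remaining region, test \eqref{weak} with $\chi(x)e^v$, where $\chi$ increases from $0$ to $1$ on $[X,X+1]$ and is constant elsewhere. By \eqref{tail} and \eqref{diss},
\[
\int_{X+1}^\infty N\le C\int_X^\infty H+C\e\nu\iint H|q_x|\le C(\nu+\e\nu).
\]
The masses of $fH$, $p$ and $HQ$ in this region are $O(\nu)$ by \eqref{tail}.
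\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{th:sel}}

The conclusion of Lemma~\ref{lem:entropy} holds trivially when $\e=0$. Together with \eqref{tail}, it gives $n\ge\int f_nH-C\eta\ge1/C$ if $\eta_0$ is small. We may therefore apply Lemma~\ref{lem:ode} to $m=nN$ and $g=g_n$ with uniform constants:
\[
\|H-(x/g_n)\one_{x<L}\|_1+\|nN-x\one_{x<L}\|_1\le C\eta .
\]
The second term bounds $|n^2-L^2/2|$, so $|L-\sqrt2n|\le C\eta$. Replacing $L$ by $\sqrt2n$ and using Lemma~\ref{lem:entropy} again proves (i).

Assume \eqref{mono}. The only root of $\M=1$ is $n_*\ge2\un$, so (i) forces $n\ge\un$ for small $\eta_0$. Then \eqref{Mmono} gives $|n-n_*|\le n_*|\M(n)-1|$. Since $N^n$ and $H^nQ_{\mu_n}$ are locally Lipschitz in $n$ with values in $L^1$, (ii) follows. \qed

\section{Steady states of the full model}\label{sec:existence}

We now construct the states to which Theorem~\ref{th:sel} applies.

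\begin{theorem}[Existence with learning and noise]\label{th:ex}
Under \eqref{as}, the full model has a finite-energy steady state for every $\e>0$ and $\nu>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a linear problem on rectangles.} Fix $n\ge0$ and a positive continuous probability density $H$ with Gaussian decay. We seek $(q,r)$ solving \eqref{class}--\eqref{weak} with $Hr$ in place of $N$.

First restrict $\mathcal B$ to $(-l',V_F)\times(0,l)$, with $l'\ge l+|V_R|+\sup_{[0,l]}|\mu_n|$. Let $V$ be the space of $H^1$ functions vanishing at $v=V_F$. The adjoint problem has no term of order zero, so it obeys the weak maximum principle (the proof of \cite[Theorem 8.1]{GT} applies in $V$). By the Fredholm alternative and duality, for $r\in L^2(0,l)$ there is a unique $q\in V$ with $\mathcal B(q,\varphi)=\int Hr\varphi(V_R)$ for all $\varphi\in V$, and $q\ge0$ if $r\ge0$.

The argument for \eqref{reg} shows that $Pr=-aq_v|_{v=V_F}$ defines a compact positive operator on $L^2(0,l)$, and that
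\[
\mathcal B(q,\varphi)=\int H\,[r\varphi(V_R)-(Pr)\varphi(V_F)]\qquad(\varphi\in H^1).
\]
Taking $\varphi=1$ gives $P^*H=H$, so $P$ has positive spectral radius. The Krein--Rutman theorem provides an eigenvector $r\ge0$, and integration against $H$ shows that $Pr=r$. Test functions of $x$ alone show that $\int q\,dv$ is constant. We normalize it to $1$.

\emph{Step 2: estimates.} Put $\mathcal E=\iint Hq_v^2$ and $Y^2=\int Hr^2$. For almost every $x$,
\[
\sup_vq^{3/2}\le\tfrac32\int\sqrt q\,|q_v|\,dv\le\tfrac32\|q_v\|_{L^2_v}.
\]
Hence $\iint Hq^2\le C\mathcal E^{1/3}$ and $\int Hq(V_R)^2\le C\mathcal E^{2/3}$. In the test with $\varphi=q$, the boundary term at $-l'$ is nonnegative, so
\begin{equation}\label{energy}
a\mathcal E+\e\nu\iint Hq_x^2\le\tfrac12\iint Hq^2+\int Hr\,q(V_R)\le C\mathcal E^{1/3}(1+Y).
\end{equation}
Next take $\varphi=\chi(v)q_v$, with $\chi$ smooth, nondecreasing, zero on a neighbourhood of $(-\infty,V_R]$ and one near $V_F$. Since $\mu_n\le B$, we obtain the Rellich identity and bound
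\[
\frac{Y^2}{2a}=\iint H\Big[\frac{\chi'}2(aq_v^2-\e\nu q_x^2)+\chi(\mu_n-v)q_v^2-\chi qq_v\Big]\le C(1+\mathcal E).
\]
With \eqref{energy}, this gives $\mathcal E\le C(\mathcal E^{1/3}+\mathcal E^{5/6})$. Therefore
\begin{equation}\label{C0}
Y+\mathcal E+\e\nu\iint Hq_x^2\le C_0,\qquad C_0=C_0(a,V_R,V_F,B).
\end{equation}
The test with $(v-V_m)^2$ gives \eqref{mom}, because the boundary term at $-l'$ is again nonnegative. We let $l\to\infty$ along a subsequence, weakly in $H^1_{\rm loc}$ for $q$ and in $L^2_{\rm loc}$ for $r$. The bound \eqref{mom} preserves $\int q\,dv=1$. This solves the linear problem on $\Omega$, with \eqref{mom} and \eqref{C0}.

\emph{Step 3: fixed point.} Let $\Gamma(x)=e^{-x^2/2\nu}$. For $N\ge0$ with $n=\int N\le C_0$, the density $H_N$ solving \eqref{ode} is proportional to $\Gamma\exp(\frac n\nu\int_0^xN)$. Thus $\Gamma/C_1\le H_N\le C_1\Gamma$, with $C_1=C_1(C_0,\nu)$. The set
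\[
\mathcal K=\Big\{N\ge0:\ \int N\le C_0,\ \int N^2/\Gamma\le C_1C_0^2\Big\}
\]
is convex, and it is compact and metrizable for the weak topology of $L^2(dx/\Gamma)$.

For $N\in\mathcal K$, let $\mathcal T(N)$ be the set of $\widetilde N\in\mathcal K$ for which the linear problem with coefficients $H_N,\mu_n$ has a solution $(q,\widetilde N/H_N)$ satisfying $\iint\Gamma(q_v^2+q_x^2+v^2q)\le C_2$. This set is convex. By Step 2 it is nonempty for a large $C_2$ depending on $\e,\nu$ but not on $N$.

If $N_j\rightharpoonup N$ in $\mathcal K$, then $n_j\to n$ and $H_{N_j}\to H_N$ locally uniformly. Passing to the limit as in Step 2 shows that $\mathcal T$ has a closed graph. The Kakutani--Fan--Glicksberg theorem \cite{Gl} gives $N\in\mathcal T(N)$, which defines a steady state.
\end{proof}

\section{Convergence of slow learning}\label{sec:dynamics}

We turn to the evolution \eqref{red}, with $0\le\nu\le\nu_0$. For $F(x,t)=\int_0^xH$ and $g=g_{n(t)}$, it reads
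\begin{equation}\label{HJ}
F_t+gF_x^2-xF_x=\nu F_{xx},\qquad F(0,t)=0 .
\end{equation}
A \emph{solution} of \eqref{red} is a family of probability densities, bounded on bounded time intervals, such that $F$ and $n>0$ are continuous, $n=\int f_nH$, and $F$ is a viscosity solution of \eqref{HJ}. For $\nu=0$, the proof below identifies it with the vanishing noise limit.

\begin{theorem}[Global selection]\label{th:dyn}
Assume \eqref{as} and \eqref{mono}, and let $0\le\nu\le\nu_0$.

(i) The reduced model has exactly one steady state $(H_\nu,N_\nu,n_\nu)$. For $\nu=0$ it is $(H_*,N_*,n_*)$.

(ii) Let $H^{\rm in}$ be a bounded probability density with $m_1=\int xH^{\rm in}<\infty$. There is a unique global solution starting from $H^{\rm in}$, and
\begin{equation}\label{conv}
\|H(t)-H_\nu\|_1+\|N(t)-N_\nu\|_1\le C(m_1)\,e^{-\gamma t}.
\end{equation}
The rate $\gamma>0$ does not depend on $H^{\rm in}$, and neither $\gamma$ nor $C(m_1)$ depends on $\nu$.

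(iii) For $0<\nu\le\frac12$,
\[
\|H(t)-H_*\|_1+\|N(t)-N_*\|_1\le C(m_1)\,e^{-\gamma t}+C\nu|\log\nu| .
\]
Moreover $\|N_\nu-N_*\|_1\ge c\,\nu|\log\nu|$ for small $\nu$.
\end{theorem}

Under these assumptions the limits $t\to\infty$ and $\nu\to0$ commute. The other compactly supported inhibitory equilibria of \cite{PSW} are not even metastable for \eqref{red}: solutions leave them in a time which is bounded independently of $\nu$.

We first describe the steady profiles for a prescribed coefficient and use them as barriers. We then show that the range of $n(t)$ contracts.

\subsection{Main properties of the profiles}

Let $0<\nu\le\nu_0$ and $\Gamma(x)=e^{-x^2/2\nu}$. For a bounded Lipschitz function $k>0$, the positive solutions on $[0,\infty)$ of $\nu h'=(kh-x)h$ are
\[
h=\frac\Gamma D,\qquad D(x)=b+\frac1\nu\int_x^\infty k\Gamma,\qquad b\ge0 .
\]
Since $\nu^{-1}\int_x^\infty\Gamma\le\Gamma(x)/x$, the mass of $h$ decreases from $\infty$ to $0$ as $b$ runs over $[0,\infty)$. We denote by $h[k]$ the solution of mass one, and set
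\begin{equation}\label{Lambda}
\Lambda(k)=\int k\,h[k]=\nu\log\Big(1+\frac1{\nu b}\int_0^\infty k\Gamma\Big).
\end{equation}

\begin{lemma}\label{lem:profile}
(i) If $k_1\le k_2$, then $\Lambda(k_1)\le\Lambda(k_2)$.

(ii) If $k\le\bar g$ is nonincreasing, then $h=h[k]$ satisfies $\|h'\|_1\le2\|h\|_\infty\le2e^{2R}/k(2R)$ and
\[
h(x)\le\bar g^{-1}e^{-(x^2-R^2)/2\nu_0}\le\bar g^{-1}e^{-(x-R)}\qquad(x\ge R).
\]

(iii) If $k$ is nonincreasing, $0<\alpha\le\beta$ and $\beta k\le\bar g$, then $\Lambda(\beta k)-\Lambda(\alpha k)\ge\frac15k(R+1)(\beta-\alpha)$.
\end{lemma}

\begin{proof}
(i) Increasing $k$ decreases the normalizing constant $b$, and we use \eqref{Lambda}.

(ii) If $b\le\bar g\Gamma(R)$, then $D\le2\bar g\Gamma$ on $[1,R]$, and $h$ has mass at least $(R-1)/(2\bar g)>1$. Hence $b>\bar g\Gamma(R)$. This gives the tail bound, and also
\begin{equation}\label{D}
b\le D\le2b\quad\text{on }[R,\infty).
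\end{equation}
For $x\le R$ we have $D(x)\ge k(2R)\Gamma(x+\nu)\ge k(2R)e^{-2R}\Gamma(x)$, which bounds $h$. Finally $h$ is unimodal, as observed in \cite{PSW}. Indeed, $z=h-x/k$ has the sign of $h'$ and satisfies $\nu z'\le khz$, so it stays nonpositive once it is nonpositive.

(iii) For $\alpha\le\lambda\le\beta$, write $h[\lambda k]=\Gamma/(\lambda D_\lambda)$ with $D_\lambda=b_\lambda+\nu^{-1}\int_x^\infty k\Gamma$. Then $\lambda=\int\Gamma/D_\lambda$ and $\Lambda(\lambda k)=\int k\Gamma/D_\lambda$. Differentiating both identities gives
\[
\frac d{d\lambda}\Lambda(\lambda k)=\frac{\int k\Gamma D_\lambda^{-2}}{\int\Gamma D_\lambda^{-2}} .
\]
For $x\ge R\ge\nu$ we have $\Gamma(x+1)\le\Gamma(x)/2$, so $\int_{R+1}^\infty\Gamma\le\int_R^{R+1}\Gamma$. By \eqref{D} applied to $\lambda k$, at least one fifth of the mass of $\Gamma D_\lambda^{-2}$ lies in $[0,R+1]$. The derivative is thus at least $k(R+1)/5$.
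\end{proof}

\subsection{Barriers and existence of solutions}

Let $g\ge0$ be prescribed, bounded, continuous and Lipschitz in $x$. Then \eqref{HJ} has a comparison principle for bounded continuous sub- and supersolutions which are nondecreasing and Lipschitz in $x$. Indeed, adding a small multiple of $e^t(1+x)$ to the supersolution makes it strict and reduces the question to a bounded interval. There the gradients are bounded, and the standard theorem \cite[Theorem 8.2]{CIL} applies.

\begin{lemma}\label{lem:barrier}
Let $\nu>0$, and let $0\le F\le1$ be a solution of \eqref{HJ} in this class. Let $k\le\bar g$ be positive, Lipschitz and nonincreasing. Put $h=h[k]$ and $G(x)=\int_0^{x_+}h$. For $\rho>0$, define
\[
s_\pm(t)=\rho e^{-t}+\|h\|_\infty\int_0^te^{-(t-\tau)}\|(g(\tau)-k)_\pm\|_\infty\,d\tau .
\]
Then
\[
G(x-s_+(t))-\big(1-F(\rho,0)\big)\le F(x,t)\le G(x+s_-(t))+1-G(\rho).
\]
\end{lemma}

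\begin{proof}
Both inequalities hold at $t=0$ and at $x=0$. Where $y=x-s_+>0$, the lower barrier has the residual
\[
h(y)\big[-s_+'-s_++(g(x,t)-k(y))h(y)\big]
\]
in \eqref{HJ}. It is nonpositive because $k(y)\ge k(x)$. The barrier is constant for $y<0$, and at $y=0$ no smooth function touches it from above. So it is a subsolution. With $y=x+s_-$, the upper barrier has the residual $h(y)[s_-'+s_-+(g(x,t)-k(y))h(y)]$, which is nonnegative because $k(y)\le k(x)$.
\end{proof}

\begin{lemma}\label{lem:wp}
Assume \eqref{as}, and let $H^{\rm in}$ be as in Theorem~\ref{th:dyn}. For $0\le\nu\le\nu_0$, equation \eqref{red} has a unique global solution. It satisfies
\begin{equation}\label{absorb}
1-F(\rho,t)\le C(m_1)/\rho,\qquad \un\le n(t)\le\bar n\qquad\text{for }\rho>0,\ t\ge\log(1+4m_1).
\end{equation}
As $\nu\to0$, $F$ and $n$ converge locally uniformly to the solution for $\nu=0$.
\end{lemma}

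\begin{proof}
First prescribe a continuous activity with values in $[n_0,\bar n]$, where $n_0>0$. Then $g\le\bar g$, and by \eqref{fn} there is $\lambda=\lambda(n_0)$ with $1+g_x^2/(2g)\le\lambda$. Mollification of $g$ preserves both bounds.

Suppose that $\nu>0$, $g$ is smooth and $H^{\rm in}\in C_c^\infty(0,\infty)$. The variable $xe^t$ removes the linear drift, and \cite[Chapter V]{LSU} gives a classical solution $0\le F\le1$ with bounded gradient. The maximum principle gives $H\ge0$. With $A(t)=\|H^{\rm in}\|_\infty e^{\lambda t}$, comparison gives $F\le Ax$, so $H(0,t)\le A$. Following Bernstein's method, put $P=A(1+F)$ and $Z=H-P$. Then
\[
Z_t+(2gH-x)Z_x-\nu Z_{xx}=-g_xH^2+H-\lambda P-AgH^2 .
\]
Since $A\ge P/2$, the right side is at most $P(|g_x|P-gP^2/2+1-\lambda)\le0$, plus a bounded multiple of $Z$. Hence $Z\le0$ and
\[
0\le H\le2\|H^{\rm in}\|_\infty e^{\lambda t}.
\]
Thus $F_t-\nu\p_xH$ is locally bounded, and $F$ is locally equicontinuous in $(x,t)$. Stability and comparison of viscosity solutions now remove the smoothness assumptions and allow $\nu=0$. For $\nu>0$, parabolic regularity also gives $F_t,F_{xx}\in L^2_{\rm loc}([0,\infty)\times(0,\infty))$.

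Lemmas~\ref{lem:profile} and~\ref{lem:barrier}, with $k=\bar g$, give a bound which persists at $\nu=0$:
\begin{equation}\label{tight}
1-F(\rho e^{-t}+y,t)\le m_1/\rho+\bar g^{-1}e^{-(y-R)}\qquad(\rho>0,\ y\ge R).
\end{equation}
In particular the mass is one, and $F(R_1+4m_1e^{-t},t)\ge\frac12$.

For a probability density $H$, the function $z\mapsto z-\int f_zH$ has slope at least one and a unique zero $\mathbf n[H]\in(0,\bar n]$. The last bound implies
\[
\mathbf n[H(t)]\ge\tfrac12\phi\big(-B-(R_1+4m_1e^{-t})\sigma(\bar n)\big).
\]
We choose $n_0$ to be the right side at $t=0$. For two prescribed activities $z_1,z_2$, integration by parts, \eqref{fn} and comparison give
\[
|\mathbf n[H_1(t)]-\mathbf n[H_2(t)]|\le C\int e^{-cx}|F_1-F_2|(x,t)\,dx\le C_T\int_0^t|z_1-z_2|\qquad(t\le T).
\]
So $z\mapsto\mathbf n[H(\cdot)]$ maps $C([0,T];[n_0,\bar n])$ into itself, and one of its iterates is a contraction. This proves existence and uniqueness, and \eqref{absorb} follows from the bounds above. All estimates are uniform in $\nu$, so compactness, stability and uniqueness give the last assertion.
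\end{proof}

\subsection{The feedback loop contracts}

From now on we assume \eqref{mono}. For $\un\le\alpha\le z\le\beta\le\bar n$, we have
\begin{equation}\label{enclose}
\alpha f_\beta\le g_z\le\beta f_\alpha\le\bar g .
\end{equation}
For $\nu>0$, let $G_-$ and $G_+$ be the distribution functions of $h[\alpha f_\beta]$ and $h[\beta f_\alpha]$.

\begin{lemma}\label{lem:gain}
There is $\theta\in(0,1)$, independent of $\nu,\alpha,\beta$, with the following property. Let $H,\widetilde H$ be probability densities whose activities $n=\mathbf n[H]$ and $\tilde n=\mathbf n[\widetilde H]$ lie in $[\alpha,\beta]$. If their distribution functions satisfy $F\le G_-+E$ and $\widetilde F\ge G_+-E$ for some $E\ge0$, then
\[
n-\tilde n\le(1-\theta)(\beta-\alpha)+2\bar nE .
\]
\end{lemma}

\begin{proof}
Let $\ell$ bound $|\p_zf_z|$ for $z\in[\un,\bar n]$. The function $f_\beta$ is nonincreasing, bounded by $\bar n$, and vanishes at infinity. Hence
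\[
\int f_\beta H=\int(-\p_xf_\beta)F\le\frac{\Lambda(\alpha f_\beta)}\alpha+\bar nE .
\]
The map $z\mapsto z-\int f_zH$ vanishes at $n$ and has slope at most $1+\ell$. This gives the first inequality below, and the second is obtained in the same way:
\[
(1+\ell)(\beta-n)\ge\beta-\frac{\Lambda(\alpha f_\beta)}\alpha-\bar nE,\qquad
(1+\ell)(\tilde n-\alpha)\ge\frac{\Lambda(\beta f_\alpha)}\beta-\alpha-\bar nE .
\]
We multiply them by $\alpha$ and $\beta$ respectively and add. The two terms $\alpha\beta$ cancel, which leaves
\[
\bar n(1+\ell)\big[(\beta-\alpha)-(n-\tilde n)\big]\ge\Lambda(\beta f_\alpha)-\Lambda(\alpha f_\beta)-2\bar n^2E .
\]
By Lemma~\ref{lem:profile},
\[
\Lambda(\beta f_\alpha)\ge\Lambda(\beta f_\beta)\ge\Lambda(\alpha f_\beta)+\tfrac15f_{\bar n}(R+1)(\beta-\alpha).
\]
We conclude with $\theta=f_{\bar n}(R+1)/(5\bar n(1+\ell))$.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{th:dyn}}

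In Steps 1--3 we take $\nu>0$, and we shift time so that \eqref{absorb} holds for all $t\ge0$. The constant $C'$ may depend on $m_1$, while $C$ does not. Neither depends on $\nu$.

\emph{Step 1: the activity converges.} For $\tau\ge0$, let $\alpha$ and $\beta$ be the infimum and supremum of $n$ on $[\tau,\infty)$, and put $d(\tau)=\beta-\alpha$. The distance from $n(s)$ to $[\alpha,\beta]$ is at most $d(s)$ for $s<\tau$, and is zero afterwards. Also $z\mapsto g_z$ is Lipschitz from $[\un,\bar n]$ into $L^\infty$. We apply Lemma~\ref{lem:barrier} with $\rho=e^{t/2}$ to the coefficients $\alpha f_\beta$ and $\beta f_\alpha$. By \eqref{enclose} and Lemma~\ref{lem:profile}(ii), for $t\ge\tau$,
\[
G_+-E(t)\le F(t)\le G_-+E(t),\qquad E(t)=C'e^{-t/2}+C\int_0^\tau e^{-(t-s)}d(s)\,ds .
\]
Lemma~\ref{lem:gain}, used at any two times after $\tau+T$, gives
\[
d(\tau+T)\le(1-\theta)d(\tau)+e^{-T/2}\Big(C'e^{-\tau/2}+C\int_0^\tau e^{-(\tau-s)}d(s)\,ds\Big).
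\]
Choose $T$ with $2Ce^{-T/2}\le\theta/2$, and then $\gamma_1\in(0,\frac12]$ with $\varrho:=e^{\gamma_1T}(1-\theta/2)<1$. The function $S(t)=\sup_{s\le t}e^{\gamma_1s}d(s)$ satisfies $S(t)\le S(T)+\varrho S(t)+C'$, so it is bounded. Thus $n(t)$ has a limit $n_\nu$, approached at the rate $\gamma_1$.

Put $H_\nu=h[g_{n_\nu}]$ and $W=F-\int_0^xH_\nu$. Lemma~\ref{lem:barrier} with $k=g_{n_\nu}$ yields
\begin{equation}\label{kolm}
|n(t)-n_\nu|+\|W(t)\|_\infty\le C'e^{-\gamma_1t}.
\end{equation}
In the limit $n_\nu=\int f_{n_\nu}H_\nu$, so $H_\nu$ is a steady state.

\emph{Step 2: uniqueness.} A steady state has the form $h[g_n]$, so it has a finite mean, and $n\in[\un,\bar n]$ by \eqref{absorb}. Consider two steady states with activities $\alpha\le\beta$. Letting $t\to\infty$ and then $\rho\to\infty$ in Lemma~\ref{lem:barrier}, we see that both distribution functions lie between $G_+$ and $G_-$. Lemma~\ref{lem:gain} with $E=0$ gives $\beta-\alpha\le(1-\theta)(\beta-\alpha)$. The two states therefore coincide.

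\emph{Step 3: strong convergence.} With $g=g_{n(t)}$ and $J=(g-g_{n_\nu})H_\nu^2$,
\begin{equation}\label{W}
W_t+gW_x^2+(2gH_\nu-x)W_x+J=\nu W_{xx}.
\end{equation}
Multiply by $\chi=x^2e^{-x}$ and integrate the linear terms by parts. Lemma~\ref{lem:profile}(ii) bounds $\|\p_x(\chi(2gH_\nu-x))\|_1$. So \eqref{kolm} gives $\int_{t-1}^t\int\chi gW_x^2\le C'e^{-\gamma_1t}$ for $t\ge1$. Choose $s\in(t-1,t)$ where the inner integral obeys this bound.

Both densities have mass one, and $(H_\nu-H)_+\le\min(H_\nu,|W_x|)$. For $0<\omega<\frac13$, H\"older's inequality gives, at time $s$,
\[
\|H-H_\nu\|_1\le2\int H_\nu^{1-2\omega}|W_x|^{2\omega}
\le2\Big(\int\chi gW_x^2\Big)^\omega\Big(\int H_\nu^{\frac{1-2\omega}{1-\omega}}(\chi g)^{-\frac\omega{1-\omega}}\Big)^{1-\omega}.
\]
By \eqref{fn} and the Gaussian tail in Lemma~\ref{lem:profile}, the last integral is bounded for a small $\omega$ depending only on the data.

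To pass from $s$ to $t$, note that $U=H-H_\nu$ satisfies
\[
U_t+\p_x\big[(g(H+H_\nu)-x)U-\nu U_x+J\big]=0,
\]
with zero total flux at $x=0$. Kato's inequality, \eqref{fn} and Lemma~\ref{lem:profile}(ii) give
\[
\frac d{dt}\|U\|_1\le|J(0,t)|+\|J_x\|_1\le C|n(t)-n_\nu| .
\]
Since $N=f_nH$, this proves \eqref{conv} with $\gamma=\omega\gamma_1$.

\emph{Step 4: small and zero noise.} Theorem~\ref{th:sel}(ii) with $\e=0$ gives $\|H_\nu-H_*\|_1+\|N_\nu-N_*\|_1\le C\nu|\log\nu|$, which proves the upper bound in (iii). By stability, $H_*$ is a steady solution for $\nu=0$. By Lemma~\ref{lem:wp} and weak lower semicontinuity of the $L^1$ norm, \eqref{conv} passes to $\nu=0$. Any steady solution for $\nu=0$ is bounded and takes the values $0$ or $x/g_n$ almost everywhere, so it has compact support. By \eqref{conv} it equals $H_*$.

It remains to prove the lower bound. The formula for $h[k]$ gives $H_\nu(0)\le C\sqrt\nu$. Since $H_*\ge cx$ near $0$, we also have $\int_0^{\nu^{1/4}}H_\nu\ge c\sqrt\nu-C\nu|\log\nu|$. For small $\nu$ there is thus $y\le\nu^{1/4}$ with $H_\nu(y)\ge c\nu^{1/4}$. Integrating \eqref{ode},
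\[
\int_0^y(N_\nu-N_*)=\frac\nu{n_\nu}\log\frac{H_\nu(y)}{H_\nu(0)}+\frac{y^2}2\Big(\frac1{n_\nu}-\frac1{n_*}\Big)\ge\frac{\nu|\log\nu|}{4\bar n}-C\nu .
\]
This completes the proof. \qed

\section{Several selected states for a non-monotone input}\label{sec:multiple}

The triangular shape is selected for every input satisfying \eqref{as}. Uniqueness, however, requires some condition on the input, so \eqref{mono} cannot simply be removed from Theorem~\ref{th:dyn}.

\begin{proposition}[Multiple small noise limits]
Let $\sigma$ be as in \eqref{as} and let $j_0\ge1$. There is a smooth input, constant outside a compact set, for which the reduced model has at least $j_0$ steady states for every small $\nu>0$. Along a sequence $\nu\to0$, they converge to $j_0$ distinct triangular states.
\end{proposition}

\begin{proof}
Choose a smooth function $\vartheta>0$ on $[0,\infty)$, constant near infinity, with
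\[
\int_0^{\sqrt2z}y\vartheta(y)\,dy=z+\tfrac12\sin z\qquad\text{for }1\le z\le(j_0+1)\pi .
\]
This is possible because the right side is positive and has a positive derivative. For a small $s>0$, define $I$ by $\phi(I(-x))=s/\vartheta(x/s)$. Then $-C|\log s|\le I\le0$. For bounded $y$ and $z$, \eqref{phi} gives
\[
f_{sz}(sy)=\frac s{\vartheta(y)}\big(1+O(s|\log s|)\big).
\]
Hence $\M(sz)\to1+\sin z/(2z)$ on $[1,(j_0+1)\pi]$ as $s\to0$. Fix $s$ so small that $\M-1$ is nonzero and alternates in sign at the points $z_j=s(j+\frac12)\pi$, $0\le j\le j_0$.

The steady states of \eqref{red} correspond to the positive zeros of $n\mapsto n^2-\Lambda(g_n)$, which is continuous by \eqref{Lambda}. Apply Lemma~\ref{lem:ode} with $H=h[g_n]$ and $m=g_nH$. As $\nu\to0$, it shows that $\Lambda(g_n)\to L^2/2$, where $\int_0^Lx/g_n=1$. The sign of $n^2-L^2/2$ is that of $\M(n)-1$. For small $\nu$ there is therefore a steady activity in each interval $(z_{j-1},z_j)$. By Theorem~\ref{th:sel}(i), the limit points of these activities are roots of $\M=1$. They lie in the same open intervals, and so they are distinct.
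\end{proof}

\section{Conclusions and perspectives}

For inhibitory weights and bounded Lipschitz inputs, the selection of a triangular output holds for the finite-energy steady states of the full model. It requires neither slow learning nor a monotone input. In the reduced model with $I'\ge-\kappa$, the selected state is unique, and it is approached at an exponential rate independent of the noise, up to an error of exact order $\nu|\log\nu|$.

We have not proved convergence in time for the full model, nor uniqueness of its steady state at fixed $\nu$. A natural first step would be to extend \cite{Bh,RF} to distributed weights. The dynamics of the reduced model for general inputs also remains open, including the possibility of sustained oscillations. Finally, excitatory weights, for which \cite{HHZ} observe both convergence and unbounded growth, lie outside our comparison argument.

\end{document}
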